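\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ba}{{}^{a}b}
\newcommand{\bg}{{}^{g}b}
\newcommand{\hba}{{}^{a}\hat b}
\newcommand{\hbg}{{}^{g}\hat b}
\newcommand{\SO}{\mathbb{SO}(3)}

\title{Pose-Inertial Fusion at a Prescribed Rate Without a Bound on Angular Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a hierarchical observer that estimates position, velocity, orientation, and both IMU biases from continuous-time pose and IMU measurements.
With exact measurements and constant biases, its error at time $t$ is at most $30e^{-\lambda t}$ times the initial error, in a norm that depends only on the freely chosen rate $\lambda$.
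This holds for every initial estimate and every motion with locally integrable angular velocity and acceleration.
The observer is continuous and uses neither angular acceleration nor a Riccati equation.
Orientation is estimated as a $3\times3$ matrix, and a unit quaternion estimate is available from any initial error other than a half turn.
If the angular speed is at most $\bar\omega$, the worst-case gains from position noise to the velocity and accelerometer bias errors are of order $\lambda+\bar\omega$ and $(\lambda+\bar\omega)^2$.
We prove that these orders are optimal among estimators with the same transient bound, even those that know $\bar\omega$.
We also prove that constant gains, Riccati gains with constant weights, and gains computed from the current orientation and its derivatives cannot give a motion-independent exponential bound.
\end{abstract}

\section{INTRODUCTION}

A robot that obtains its pose from vision or LiDAR odometry still needs a velocity estimate and a calibrated inertial measurement unit (IMU) before it can close a control loop.
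Both are supplied by an observer that fuses the pose with the IMU.
Ideally one would specify how fast this observer converges and have the specification hold whatever the vehicle does.
The obstacle is rotation.
The accelerometer bias is fixed in the body, so a fast spin averages out its effect on position, and gains that work at rest can become ineffective.

Existing guarantees reflect this difficulty.
The hierarchical observer of Lopez \cite{lopez}, which is our starting point, compensates for rotation through gains containing the angular velocity and the angular acceleration.
The latter is not measured, and the result for the full observer \cite[Thm.~4, Cor.~2]{lopez} is convergence without a rate.
Wang and Tayebi \cite{wang} obtain global exponential stability from landmark measurements with hybrid observers whose gains are constant or come from a Riccati equation, and extend them to biased IMUs.
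The closest result we know is that of Shanbhag and Chang \cite{shanbhag}, who give two continuous, globally exponentially convergent observers for the problem in \cite{lopez}.
One has constant gains and needs a known bound on the angular velocity.
The other has Riccati gains and is stated under the assumption that some bound exists.
Riccati gains also underlie more recent inertial observers, e.g., \cite{bough,melis}.

Our main contribution is an observer whose rate \emph{and} overshoot do not depend on the motion.
For any $\lambda>0$, with exact continuous-time measurements and constant biases, the error at time $t$ is at most $30e^{-\lambda t}$ times the error at start-up, in a fixed norm (Theorem~\ref{thm:trans} and Corollary~\ref{cor:main}).
The angular velocity may be discontinuous and unbounded.
The observer is robust to IMU noise, position noise, bias drift, and small orientation noise (Theorem~\ref{thm:noise}).
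The sensitivity of its velocity and accelerometer bias estimates to position noise is optimal up to an absolute factor at every angular speed (Theorem~\ref{thm:lower}).
A sharper analysis of the designs in \cite{lopez,shanbhag} could not give our convergence bound, since we show that they violate it (Proposition~\ref{prop:prior}).
Moreover, no continuous gain that depends only on the current orientation and angular velocity guarantees a common rate for all bounded motions (Theorem~\ref{thm:memory}).

Several ingredients are classical.
Filtering a regressor and absorbing it into the error coordinates comes from adaptive observers \cite{kreis,marino,zhang}.
Shifting a parameter error by a measured quantity is used in immersion and invariance \cite{astolfi}.
Updating a high-gain parameter through a scalar differential equation follows \cite{praly,andrieu}.
Estimating orientation in $\mathbb R^{3\times3}$ and feeding the measured orientation to the translation observer follow \cite{changlee,shanbhag}.
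The new element is an update law driven by the smallest singular value of the filtered orientation, together with gains for which this law yields a fixed contraction rate.

\textit{Notation:}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\sigma(F)$ is the smallest singular value of $F$.
The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[a]_\times b=a\times b$.
On $\mathbb R^{3\times3}$ we also use $\langle X,Y\rangle=\frac12\mathrm{tr}(X^\top Y)$ and its norm $|X|$.
Thus $|[b]_\times|=\|b\|$ and $\sigma(F)|X|\le|FX|\le\|F\|\,|X|$.
The vector $\psi(X)$ is defined by $[\psi(X)]_\times=\frac12(X-X^\top)$ and satisfies $b^\top\psi(X)=\langle[b]_\times,X\rangle$.

\section{PROBLEM FORMULATION \& BACKGROUND}

The position $p$, velocity $v$, and orientation $R\in\SO$ of a rigid body obey
\begin{equation}\label{eq:system}
\dot p=v,\qquad \dot v=Ra-g,\qquad \dot R=R[\omega]_\times,
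\end{equation}
where $g$ is the known gravity vector.
A \emph{motion} is a solution of \eqref{eq:system} on $[0,\infty)$ with $a$ and $\omega$ locally integrable.
Differential equations are understood to hold almost everywhere.
The measurements are
\begin{equation}\label{eq:meas}
\begin{aligned}
p_m&=p+n_p, & a_m&=a+\ba+n_a,\\
R_m&=R+N\in\SO, & \omega_m&=\omega+\bg+n_g,
\end{aligned}
\end{equation}
with accelerometer bias $\ba$ and gyroscope bias $\bg$.
In the \emph{nominal case} the noises $n_p,n_a,n_g,N$ vanish and the biases are unknown constants.
This is the setting of \cite{lopez,shanbhag}.

Errors are true values minus estimates, e.g., $p_e=p-\hat p$ and $R_e=R-\hat R$.
We group them as $x_e=(p_e,v_e,\ba_e)$ and $o_e=(R_e,\bg_e)$.
Their components have different units, so for a frequency $\ell>0$ we set
\begin{align*}
\|x_e\|_\ell^2&=\ell^4\|p_e\|^2+\ell^2\|v_e\|^2+\|\ba_e\|^2,\\
\|o_e\|_\ell^2&=\ell^2|R_e|^2+\|\bg_e\|^2 .
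\end{align*}
Throughout, $\lambda>0$ is the desired rate and $\ell_0\triangleq4\lambda$.
The objective is
\begin{equation}\label{eq:goal}
\|x_e(t)\|_{\ell_0}\le\kappa e^{-\lambda t}\|x_e(0)\|_{\ell_0},\qquad t\ge0,
\end{equation}
and likewise for $o_e$, with one constant $\kappa$ for all motions.

Our error dynamics will be linear, of the form $\dot x=J(t)x$.
Following \cite{lohmiller}, we call them \emph{contracting at rate} $\lambda$ if
\begin{equation*}
J^\top M+MJ+\dot M\preceq-2\lambda M
\end{equation*}
for a uniformly positive definite metric $M(t)$.
We do not require a uniform upper bound on $M$.
Our metrics have one whenever $\omega$ is bounded, and Proposition~\ref{prop:prior}(b) shows that the two bounds cannot both be independent of the motion.

\section{CONTRACTING HIERARCHICAL OBSERVER}

\subsection{Overview}
The top of the hierarchy is a bandwidth generator, which low-pass filters the measured orientation.
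If the body turns too fast for the current bandwidth, the filtered matrix moves toward singularity and the bandwidth is raised.
The filtered matrix and the bandwidth then set the gains of an orientation observer and a translation observer.
In suitable coordinates their errors never grow, and they decay whenever the filtered matrix is well conditioned.
The bandwidth rises so quickly that the total decay lost while it catches up is bounded by an absolute constant.
We treat the three components in turn and then add noise.

\subsection{Bandwidth Generator}
The generator has states $F\in\mathbb R^{3\times3}$ and $\ell>0$, with
\begin{equation}\label{eq:gen}
\begin{aligned}
\dot F&=\ell\,[R_m-(1-s)F],\qquad \dot\ell=s\,\ell^2,\\
s&=\tfrac14(1-\rho)-\tfrac1{16}\rho\,(1-r),\\
\rho&=\min\{1,\,2\sigma(F)^2\},\qquad r=\ell_0/\ell .
\end{aligned}
\end{equation}
We always take $\|F(0)\|\le\frac43$ and $\ell(0)\ge\ell_0$.
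The natural choice is $F(0)=R_m(0)$ and $\ell(0)=\ell_0$.
A prime will denote the derivative with respect to the scaled time $\tau=\int_0^t\ell\,dt$, so that
\begin{equation}\label{eq:gentau}
F'=R_m-(1-s)F,\qquad(\log\ell)'=s .
\end{equation}
Since $\dot\ell$ is quadratic in $\ell$, finite escape must be ruled out first.

\begin{lemma}\label{lem:exist}
Consider any motion and any measurable $R_m$ with $\|R_m-R\|\le\frac1{16}$.
\begin{enumerate}
\item[(a)] The solution of \eqref{eq:gen} exists for all $t\ge0$ and satisfies $\ell\ge\ell_0$, $\|F\|\le\frac43$, and $-\frac1{16}\le s\le\frac14$.
\item[(b)] If $\|\omega\|\le\bar\omega$ on $[0,t]$, then $\ell(t)\le\max\{4\ell(0),24\bar\omega\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:gen} is locally Lipschitz in $(F,\ell)$, so there is a unique maximal solution on some $[0,T)$.
From $\dot\ell\ge-\frac1{16}\rho\ell(\ell-\ell_0)$ we get $\ell\ge\ell_0$, and the bounds on $s$ follow.
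As $1-s\ge\frac34$, \eqref{eq:gentau} gives $\|F\|\le\frac43$.
Define the scalar $\mu$ by $\mu'=1-(1-s)\mu$ and $\mu(0)=1$.
Then $\frac{16}{17}\le\mu\le\frac43$.

Suppose $T<\infty$.
The derivative $\frac d{dt}(1/\ell)=-s$ is bounded, so $1/\ell$ has a limit at $T$, and by maximality the limit is zero.
Since $(\log\ell)'\le\frac14$, we also have $\tau\to\infty$.
The matrix $\Delta=F-\mu R(T)$ satisfies
\begin{equation*}
\Delta'=-(1-s)\Delta+R_m-R(T).
\end{equation*}
Continuity of $R$ at $T$ gives $\limsup_{t\to T}\|\Delta\|\le\frac43\cdot\frac1{16}=\frac1{12}$.
Hence $\liminf_{t\to T}\sigma(F)\ge\frac{16}{17}-\frac1{12}>1/\sqrt2$.
Near $T$ we therefore have $\rho=1$ and $\dot\ell\le0$, which contradicts $\ell\to\infty$.
This proves (a).

For (b), take instead $\Delta=F-\mu R$, for which $\|\Delta(0)\|\le\frac73$ and
\begin{equation*}
\Delta'=-(1-s)\Delta+(R_m-R)-\mu R[\omega]_\times/\ell .
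\end{equation*}
Viewing $\ell$ as a function of $\tau$, we have $e^{-\tau/4}\le\ell(0)/\ell(\tau)$ and
\begin{equation*}
\frac{e^{-\int_{\tau_0}^\tau(1-s)}}{\ell(\tau_0)}
=\frac{e^{-\int_{\tau_0}^\tau(1-2s)}}{\ell(\tau)}
\le\frac{e^{-(\tau-\tau_0)/2}}{\ell(\tau)} .
\end{equation*}
Variation of constants then yields
\begin{equation*}
\|\Delta\|\le\frac73\Big(\frac{\ell(0)}\ell\Big)^3+\frac1{12}+\frac{8\bar\omega}{3\ell}.
\end{equation*}
Whenever $\ell\ge\max\{4\ell(0),24\bar\omega\}$, the right side is at most $\frac7{192}+\frac1{12}+\frac19=\frac{133}{576}$.
At such times $\sigma(F)\ge\frac{16}{17}-\frac{133}{576}>0.71>1/\sqrt2$, so $\rho=1$ and $\dot\ell\le0$.
Thus $\ell$ cannot exceed that level.
\end{proof}

Both observers will turn out to shrink their errors by the factor
\begin{equation*}
\phi(t,t_0)\triangleq\exp\Big(-\frac14\int_{t_0}^t\rho\ell\,dt\Big).
\end{equation*}
Although $\rho$ can vanish, the update law forces $\phi$ to decay.

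\begin{lemma}\label{lem:decay}
Under the hypotheses of Lemma~\ref{lem:exist},
\begin{equation}\label{eq:key}
\tfrac14\rho\ell\ge\lambda+\dot r,\qquad
\phi(t,t_0)\le e^{1-\lambda(t-t_0)}
\end{equation}
for $t\ge t_0\ge0$.
Furthermore, with $\Lambda(t)\triangleq1+\log(\ell(t)/\ell_0)$,
\begin{equation}\label{eq:kernel}
\int_0^t\phi(t,t_0)\,\ell(t_0)^{j+1}dt_0\le
\begin{cases}8\Lambda(t),&j=0,\\ 8\ell(t)^j,&j=1,2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We have $0<r\le1$ and $\dot r=-4\lambda s$. Therefore
\begin{equation*}
\lambda+\dot r=\lambda\rho\big[1+\tfrac14(1-r)\big]\le\lambda\rho(2-r)\le\frac{\lambda\rho}r=\tfrac14\rho\ell .
\end{equation*}
Integrating and using $r(t_0)-r(t)\le1$ proves \eqref{eq:key}.

For $j=1,2$,
\begin{equation*}
\tfrac14\rho+js\ge\big(\tfrac14-\tfrac j{16}\big)\rho+\tfrac j4(1-\rho)\ge\tfrac18 .
\end{equation*}
Let $\tau_0$ and $\tau$ correspond to $t_0$ and $t$.
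Since $(\log\ell)'=s$, it follows that $\phi(t,t_0)\ell(t_0)^j\le\ell(t)^je^{-(\tau-\tau_0)/8}$.
Integrating against $d\tau_0=\ell(t_0)dt_0$ gives \eqref{eq:kernel} for $j=1,2$.
The case $j=1$ also shows that
\begin{equation*}
\phi(t,t_0)\le\min\big\{1,\,(\ell(t)/\ell_0)\,e^{-(\tau-\tau_0)/8}\big\},
\end{equation*}
and the integral of the right side over $\tau_0\le\tau$ is $8\Lambda(t)$.
\end{proof}

\subsection{Orientation Observer}
No continuous time-invariant vector field on $\SO$ has a globally asymptotically stable equilibrium \cite{bhat}.
As in \cite{changlee,shanbhag}, we avoid this obstruction by letting $\hat R$ evolve in $\mathbb R^{3\times3}$.
The observer has the structure of the adaptive observer in \cite{zhang}, run at the bandwidth $\ell$:
\begin{equation}\label{eq:att}
\begin{aligned}
\dot{\hat R}&=R_m[\omega_m-\hbg]_\times+\ell(R_m-\hat R)+\ell F[\nu]_\times,\\
{}^g\dot{\hat b}&=-\ell^2\nu,\qquad\nu=\psi\big(F^\top(R_m-\hat R)\big).
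\end{aligned}
\end{equation}

\begin{theorem}\label{thm:att}
In the nominal case, for every motion, the error dynamics of \eqref{eq:att} are contracting at rate $\lambda$.
For every initial estimate and all $t\ge t_0\ge0$,
\begin{equation*}
\|o_e(t)\|_{\ell(t)}\le11\,e^{-\lambda(t-t_0)}\|o_e(t_0)\|_{\ell(t_0)} .
\end{equation*}
\end{theorem}

\begin{proof}
Write $Y=\ell R_e$ and $b=\bg_e$.
We keep the symbol $R_m$, which here equals $R$, for later use.
The error dynamics are
\begin{equation}\label{eq:atterr}
\begin{aligned}
Y'&=-(1-s)Y-R_m[b]_\times-F[\psi(F^\top Y)]_\times,\\
b'&=\psi(F^\top Y).
\end{aligned}
\end{equation}
By \eqref{eq:gentau}, the matrix $H=Y+F[b]_\times$ satisfies $H'=-(1-s)H$.
Also
\begin{equation*}
(\|b\|^2)'=2\langle F[b]_\times,Y\rangle=|H|^2-|F[b]_\times|^2-|Y|^2 .
\end{equation*}
Hence $V=|H|^2+\|b\|^2$ satisfies
\begin{equation*}
V'\le-(1-2s)|H|^2-\sigma(F)^2\|b\|^2\le-\tfrac12\rho V,
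\end{equation*}
because $1-2s\ge\frac12\ge\frac12\rho$ and $\sigma(F)^2\ge\frac12\rho$.
Thus $V(t)\le\phi(t,t_0)^2V(t_0)$.
The map $(Y,b)\mapsto(H,b)$ and its inverse have norm at most $(2+\|F\|^2)^{1/2}\le\sqrt{34}/3$.
The stated bound follows from \eqref{eq:key} and $\frac{34}9e<11$.

Finally, \eqref{eq:key} gives $\frac d{dt}(e^{2r}V)\le-2\lambda e^{2r}V$.
Since $e^{2r}V\ge\frac9{34}\|o_e\|_{\ell_0}^2$, this quadratic form is a contraction metric.
\end{proof}

\begin{remark}
The matrix $\hat R$ need not be a rotation.
The Appendix shows how $\hbg$ yields a continuous unit quaternion estimate that converges at the same rate, provided its initial error is not a half turn.
\end{remark}

\subsection{Translation Observer}
The accelerometer bias is two integrations away from the measured position.
This is why the canonical form used in \cite{lopez} involves two derivatives of $R$.
In the design below the filter absorbs one integration.
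The other costs one derivative of $F$, which is known from \eqref{eq:gen}.
The observer is
\begin{equation}\label{eq:trans}
\begin{aligned}
\dot{\hat p}&=\hat v+\ell K_3(p_m-\hat p),\\
\dot{\hat v}&=R_m(a_m-\hba)-g+\ell^2K_2(p_m-\hat p),\\
{}^a\dot{\hat b}&=-\ell^3K_1(p_m-\hat p),
\end{aligned}
\end{equation}
with the gains
\begin{equation}\label{eq:gains}
\begin{aligned}
K_1&=(2-s)F^\top-R_m^\top,\\
K_2&=(1+s)I_3+FF^\top+FK_1,\\
K_3&=2(1+s)I_3+FF^\top .
\end{aligned}
\end{equation}
It does not use the gyroscope.

\begin{theorem}\label{thm:trans}
In the nominal case, for every motion, the error dynamics of \eqref{eq:trans} are contracting at rate $\lambda$.
For every initial estimate and all $t\ge t_0\ge0$,
\begin{equation*}
\|x_e(t)\|_{\ell(t)}\le30\,e^{-\lambda(t-t_0)}\|x_e(t_0)\|_{\ell(t_0)} .
\end{equation*}
\end{theorem}

\begin{proof}
Write $z=\ell^2p_e$, $u=\ell v_e$, and $b=\ba_e$. Then
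\begin{equation}\label{eq:transerr}
\begin{aligned}
z'&=u-2z-FF^\top z,\\
u'&=su-R_mb-K_2z,\\
b'&=K_1z .
\end{aligned}
\end{equation}
Introduce the coordinates $\xi=(z,\eta,\theta)$ with
\begin{equation*}
\eta=u-z+Fb,\qquad\theta=b+F^\top z,
\end{equation*}
and put $y\triangleq\eta-F\theta=u-z-FF^\top z$.
The first line of \eqref{eq:transerr} reads $z'=y-z$.
By \eqref{eq:gentau} and \eqref{eq:gains} we have $K_1+(F')^\top=F^\top$, so
\begin{equation*}
\theta'=F^\top z+F^\top(y-z)=F^\top y .
\end{equation*}
In $\eta'=u'-z'+F'b+Fb'$ the two terms containing $R_mb$ cancel, leaving
\begin{align*}
\eta'&=-(1-s)(u+Fb)\\
&\quad+(2I_3+FF^\top+FK_1-K_2)z=-(1-s)\eta .
\end{align*}
Since $\eta=y+F\theta$,
\begin{equation*}
(\|\theta\|^2)'=2y^\top F\theta=\|\eta\|^2-\|F\theta\|^2-\|y\|^2 .
\end{equation*}
Consequently $V=\|\xi\|^2$ satisfies
\begin{align*}
V'&=-\|z\|^2-\|z-y\|^2-(1-2s)\|\eta\|^2-\|F\theta\|^2\\
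&\le-\tfrac12\rho V ,
\end{align*}
and so $\|\xi(t)\|\le\phi(t,t_0)\|\xi(t_0)\|$.

It remains to return to the original coordinates.
The inverse transformation is
\begin{equation*}
u=(I_3+FF^\top)z+\eta-F\theta,\qquad b=\theta-F^\top z .
\end{equation*}
The squared norm of a block matrix is at most the sum of the squared norms of its blocks.
With $f=\|F\|\le\frac43$, the map $(z,u,b)\mapsto\xi$ therefore has squared norm at most $4+2f^2\le\frac{68}9$.
Its inverse has squared norm at most $3+2f^2+(1+f^2)^2\le(\frac{34}9)^2$.
The stated bound follows from \eqref{eq:key} and $\frac{\sqrt{68}}3\cdot\frac{34}9\,e<30$.

As before, $\frac d{dt}(e^{2r}V)\le-2\lambda e^{2r}V$, and $e^{2r}V\ge(\frac9{34})^2\|x_e\|^2_{\ell_0}$.
Writing $\xi=\Upsilon(t)x_e$, the contraction metric is $M=e^{2r}\Upsilon^\top\Upsilon$.
\end{proof}

Combining the three components gives the main result.

\begin{corollary}\label{cor:main}
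Let $\lambda>0$, $\ell(0)=\ell_0=4\lambda$, and $\|F(0)\|\le\frac43$.
In the nominal case, for every motion, all biases, and all initial estimates, the observer \eqref{eq:gen}, \eqref{eq:att}, \eqref{eq:trans} has a unique solution on $[0,\infty)$, and
\begin{align*}
\|x_e(t)\|_{\ell_0}&\le30\,e^{-\lambda t}\|x_e(0)\|_{\ell_0},\\
\|o_e(t)\|_{\ell_0}&\le11\,e^{-\lambda t}\|o_e(0)\|_{\ell_0}.
\end{align*}
\end{corollary}

\begin{proof}
The generator has a global solution by Lemma~\ref{lem:exist}.
Given that solution, \eqref{eq:att} and \eqref{eq:trans} are affine in the estimates with locally integrable coefficients.
Apply Theorems~\ref{thm:att} and~\ref{thm:trans} with $t_0=0$ and use $\ell(t)\ge\ell_0$.
\end{proof}

\begin{remark}
In particular, the estimates do not peak as the bandwidth grows.
The observer has 31 states, compared with 66 for the Riccati observer of \cite{shanbhag}, and $\lambda$ is its only parameter.
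\end{remark}

\subsection{Robustness}
With exact data one could simply differentiate the pose, so a convergence bound is useful only if it survives noise.
We now allow measurable, locally bounded noises in \eqref{eq:meas} and locally Lipschitz biases.
Define
\begin{equation*}
d_a=-Na-R_mn_a,\qquad d_g=-N[\omega]_\times-R_m[n_g]_\times .
\end{equation*}
Let $\bar n_p,\bar N,\bar d_a,\bar d_g,\beta_a,\beta_g$ be the essential suprema over $[0,t]$ of the norms of $n_p,N,d_a,d_g,{}^a\dot b,{}^g\dot b$, respectively.

\begin{theorem}\label{thm:noise}
There is an absolute constant $c$ such that, for every motion and every initial estimate, if $\|N\|\le\frac1{16}$ at all times then
\begin{align*}
\|x_e(t)\|_{\ell(t)}&\le30e^{-\lambda t}\|x_e(0)\|_{\ell(0)}\\
&\quad+c\big[\ell(t)^2\bar n_p+\sqrt{\Lambda(t)}\,\bar d_a+\beta_a/\lambda\big],\\
\|o_e(t)\|_{\ell(t)}&\le11e^{-\lambda t}\|o_e(0)\|_{\ell(0)}\\
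&\quad+c\big[\ell(t)\bar N+\sqrt{\Lambda(t)}\,\bar d_g+\beta_g/\lambda\big].
\end{align*}
\end{theorem}

\begin{proof}
Below, $c$ denotes absolute constants.
Since $\dot v=R_m(a_m-\ba)-g+d_a$, the vector $(z,u,b)$ obeys \eqref{eq:transerr} with the additional input
\begin{equation*}
\ell^2(-K_3n_p,-K_2n_p,K_1n_p)+(0,d_a,0)+(0,0,{}^a\dot b/\ell).
\end{equation*}
The analysis of \eqref{eq:transerr} used only \eqref{eq:gentau}, \eqref{eq:gains}, and Lemmas~\ref{lem:exist} and~\ref{lem:decay}, all of which hold with noise.
In the coordinates $\xi$, the transition matrix thus still has norm at most $\phi$.
By linearity we may add the free response to the three responses from zero initial error.

The gains \eqref{eq:gains} are bounded by absolute constants, so position noise contributes at most $c\ell^2\bar n_p$ to $\xi'$.
By \eqref{eq:kernel} with $j=2$, its response is at most $8c\ell(t)^2\bar n_p$.
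Bias drift contributes at most $c\beta_a$ to $\dot\xi$, so by \eqref{eq:key} its response is at most $ce\beta_a/\lambda$.
The input $d_a$ enters only the equation $\eta'=-(1-s)\eta+d_a$.
Its response therefore has $\|\eta\|\le\frac43\bar d_a$ and
\begin{equation*}
V'\le-\tfrac12\rho V+2\|\eta\|\bar d_a\le-\tfrac12\rho V+\tfrac83\bar d_a^{\,2}.
\end{equation*}
Using $\phi^2\le\phi$ and \eqref{eq:kernel} with $j=0$, we get $V(t)\le\frac{64}3\Lambda(t)\bar d_a^{\,2}$.
Transforming back proves the first bound.

Similarly, $\dot R=R_m[\omega_m-\bg]_\times+d_g$, so $(Y,b)$ obeys \eqref{eq:atterr} with the additional input
\begin{equation*}
\ell\big(-N-F[\psi(F^\top N)]_\times,\ \psi(F^\top N)\big)+(d_g,\ {}^g\dot b/\ell).
\end{equation*}
The first term has norm at most $c\ell\bar N$ and is handled by \eqref{eq:kernel} with $j=1$.
In the coordinates $(H,b)$, the input $d_g$ enters only $H'=-(1-s)H+d_g$, so the argument for $d_a$ applies with $H$ in place of $\eta$.
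The drift is again handled by \eqref{eq:key}.
\end{proof}

Suppose in particular that $\ell(0)=\ell_0$, $\|\omega\|\le\bar\omega$, the biases are constant, and only the position is noisy.
Lemma~\ref{lem:exist} gives $\ell_0\le\ell\le24(\lambda+\bar\omega)$, so Theorem~\ref{thm:noise} yields
\begin{equation}\label{eq:iss}
\begin{aligned}
\|v_e(t)\|&\le\kappa\ell_0^{-1}e^{-\lambda t}\|x_e(0)\|_{\ell_0}+\gamma_v\bar n_p,\\
\|\ba_e(t)\|&\le\kappa e^{-\lambda t}\|x_e(0)\|_{\ell_0}+\gamma_b\bar n_p,
\end{aligned}
\end{equation}
with $\kappa=30$ and
\begin{equation}\label{eq:upper}
\gamma_v=24c\,(\lambda+\bar\omega),\qquad\gamma_b=576c\,(\lambda+\bar\omega)^2 .
\end{equation}
The observer achieves this without being told $\bar\omega$.

\section{OPTIMALITY RESULTS}

When $R_m=R$, $n_a=0$, $a_m=R^\top g$, and the bias is constant, the state $x=(p,v,\ba)$ obeys $\dot x=A(R)x$ and $p=Cx$, where
\begin{equation*}
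A(R)=\begin{bmatrix}0&I_3&0\\0&0&-R\\0&0&0\end{bmatrix},\qquad C=[\,I_3~~0~~0\,].
\end{equation*}
Note that $\|A(R)\|=1$.
Our main test case is the \emph{spin} $R(t)=\exp(\bar\omega t[e_3]_\times)$ with $\bar\omega>0$.
Along it, $\dot x=A(R)x$ has the solution
\begin{equation}\label{eq:spin}
x^*=(p^*,v^*,b^*)=\big(\bar\omega^{-2}Re_1,\ \bar\omega^{-1}Re_2,\ e_1\big),
\end{equation}
in which a unit bias moves the body on a circle of radius only $\bar\omega^{-2}$.

\subsection{Noise Sensitivity}
By an \emph{estimator} we mean any causal map from an initial guess $\hat x(0)$ and the measurements to an estimate $\hat x(t)$.
It may be nonlinear or infinite-dimensional, and it may depend on $\bar\omega$.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$ and $\bar\omega\ge0$.
Suppose an estimator satisfies \eqref{eq:iss} for all motions with $\|\omega\|\le\bar\omega$, all constant biases, and all continuous $n_p$, the other noises being zero.
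Then
\begin{align*}
\gamma_v&\ge\max\Big\{\bar\omega,\ \frac\lambda{2\log(2\kappa)}\Big\},\\
\gamma_b&\ge\max\Big\{\bar\omega^2,\ \frac{\lambda^2}{\log^2(2\kappa)}\Big\}.
\end{align*}
Hence, for $\kappa=30$, the gains \eqref{eq:upper} are optimal up to an absolute factor for all $\lambda$ and $\bar\omega$.
\end{theorem}

\begin{proof}
We use the two-point argument of optimal recovery \cite{micchelli}.
Fix $R(\cdot)$ with $\|\omega\|\le\bar\omega$, and let $x^*=(p^*,v^*,b^*)$ be any solution of $\dot x=A(R)x$.
Take $a_m=R^\top g$, $\bg=0$, and $\hat x(0)=0$.
The true state $x^*$ without noise and the true state $0$ with noise $n_p=p^*$ produce the same measurements, hence the same estimate.
Applying \eqref{eq:iss} to both and adding gives
\begin{align*}
\|v^*(t)\|&\le\kappa\ell_0^{-1}e^{-\lambda t}\|x^*(0)\|_{\ell_0}+\gamma_v\sup\nolimits_{[0,t]}\|p^*\|,\\
\|b^*\|&\le\kappa e^{-\lambda t}\|x^*(0)\|_{\ell_0}+\gamma_b\sup\nolimits_{[0,t]}\|p^*\|.
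\end{align*}
If $\bar\omega>0$, use \eqref{eq:spin} and let $t\to\infty$ to get $\gamma_v\ge\bar\omega$ and $\gamma_b\ge\bar\omega^2$.
Next take $R=I_3$ and evaluate at $T=\log(2\kappa)/\lambda$.
The solution $x^*=(te_1,e_1,0)$ gives $1\le\frac12+\gamma_vT$.
The solution $x^*=(-\frac12t^2e_1,-te_1,e_1)$ gives $1\le\frac12+\frac12\gamma_bT^2$.
\end{proof}

\subsection{Other Choices of Gain}
In the nominal case, the translation observers of \cite{shanbhag} have error dynamics
\begin{equation}\label{eq:luen}
\dot x_e=[A(R)-KC]\,x_e
\end{equation}
for some gain $K(t)\in\mathbb R^{9\times3}$.
So does that of \cite{lopez} when its orientation stage is initialized without error, and so does \eqref{eq:trans}.

\begin{proposition}\label{prop:prior}
Consider \eqref{eq:luen} along the spin, with a measurable, locally bounded gain that may depend on $\bar\omega$.
\begin{enumerate}
\item[(a)] If $K$ is bounded on $[0,T]$ uniformly in $\bar\omega$ and $x_e(0)=(0,0,e_1)$, then $x_e(T)\to x_e(0)$ as $\bar\omega\to\infty$.
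\item[(b)] If $\|x_e(t)\|_{\ell_0}\le\kappa e^{-\lambda(t-t_0)}\|x_e(t_0)\|_{\ell_0}$ for all solutions and all $t\ge t_0\ge0$, then $\kappa\ge\bar\omega/(16\lambda)$.
\end{enumerate}
Consequently, for any $\kappa$ and $\lambda$, the bound \eqref{eq:goal} fails on some motion for constant gains, for Riccati gains with constant weights and a fixed initial matrix, and for gains that are continuous functions of the current $R$, $\omega$, and finitely many derivatives of $\omega$.
\end{proposition}

\begin{proof}
Let $x^*$ be as in \eqref{eq:spin}.
For (a), the difference $d=x_e-x^*$ satisfies $\dot d=(A-KC)d-Kp^*$.
Both $d(0)$ and $\sup\|p^*\|$ tend to zero, so $d(T)\to0$ by Gr\"onwall's inequality.
Also $x^*(T)\to(0,0,e_1)$.

For (b), the vector $w=(0,v^*,e_1)$ has $Cw=0$ and satisfies $\dot w=(A-KC)w-(v^*,0,0)$.
Variation of constants gives
\begin{equation*}
1\le\|w(t)\|_{\ell_0}\le\kappa e^{-\lambda t}\|w(0)\|_{\ell_0}+\frac{\kappa\ell_0^2}{\lambda\bar\omega}.
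\end{equation*}
Now let $t\to\infty$.

Choosing $T$ with $\kappa e^{-\lambda T}<1$ in (a) excludes constant gains.
It also excludes $K=PC^\top Q_1$ with $P(0)\succ0$, $Q_1,Q_2\succ0$, and
\begin{equation*}
\dot P=AP+PA^\top-PC^\top Q_1CP+Q_2,
\end{equation*}
because $P\succ0$ and $\frac d{dt}\mathrm{tr}P\le2\,\mathrm{tr}P+\mathrm{tr}Q_2$ for every motion.
For the last class of gains, a spin restarted at $t_0$ is another motion, and its gain is the time shift of the original one.
If \eqref{eq:goal} held for all motions, the hypothesis of (b) would hold for every $\bar\omega$ with the same $\kappa$, which is impossible.
\end{proof}

Part (b) also shows that the weight $\ell(t_0)$ in Theorem~\ref{thm:trans} cannot be replaced by $\ell_0$ for all $t_0>0$.

One might settle for a common rate, let the overshoot depend on the motion, and try to remove only the angular acceleration from the gain of \cite{lopez}.
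Even this is impossible without memory in the gain.

\begin{theorem}\label{thm:memory}
Let $K=K(R,\omega)$ be continuous on $\SO\times\mathbb R^3$, and let $\lambda>0$.
There are a motion with bounded, piecewise constant $\omega$ and a solution of \eqref{eq:luen} along it such that $\sup_{t\ge0}e^{\lambda t}\|x_e(t)\|=\infty$.
\end{theorem}

\begin{proof}
We use extremal norms, a standard tool for switched systems \cite{barabanov}.
For an integer $n\ge1$, let $V_n(R,x)$ be the supremum of $e^{\lambda t}\|x_e(t)\|$ over $t\ge0$ and over piecewise constant $\omega$ with $\|\omega\|\le n$, starting from orientation $R$ and error $x$.
Let $\kappa_n\in[1,\infty]$ be the supremum of $V_n$ over $R\in\SO$ and $\|x\|\le1$.
We first show that some $\kappa_n$ is infinite.

Suppose not, and put $W_n=V_n/\kappa_n$.
Each $W_n(R,\cdot)$ is a norm bounded by $\|\cdot\|$, hence is $1$-Lipschitz.
Concatenating inputs shows that
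\begin{equation}\label{eq:dp}
W_n(R(t),x_e(t))\le e^{-\lambda t}W_n(R(0),x_e(0))
\end{equation}
for each constant $\omega$ with $\|\omega\|\le n$.
Orientations $R_1,R_2$ separated by an angle $\alpha\le\pi$ are joined at unit speed in time $\alpha$.
Meanwhile an error $x$ moves by at most $L\alpha\|x\|$, where $L$ depends only on the maximum of $\|K\|$ over $\|\omega\|\le1$.
By \eqref{eq:dp} and symmetry, $|W_n(R_2,x)-W_n(R_1,x)|\le L\alpha\|x\|$.
By the Arzel\`a--Ascoli theorem, a subsequence of $W_n$ converges locally uniformly to a continuous function $W$.
This function is a $1$-Lipschitz seminorm in $x$, has maximum $1$ over $R\in\SO$ and $\|x\|\le1$, and satisfies \eqref{eq:dp} for every constant $\omega$.

Let $Cx=0$, and apply $\omega=kh$ with $\|h\|=1$ and $k>0$.
Then $x_e(t)=x+tA(R)x+o(t)$ whatever the gain, so
\begin{equation*}
W(Re^{kt[h]_\times},x)\le W(R,x)+t\|x\|+o(t).
\end{equation*}
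The upper right derivative of $\alpha\mapsto W(Re^{\alpha[h]_\times},x)$ at zero is thus at most $\|x\|/k$ for every $k$, so it is nonpositive.
As $R$ is arbitrary, this continuous function of $\alpha$ is nonincreasing.
Any two orientations are joined by such a curve, so on $\ker C$ the function $W$ does not depend on $R$.
Write it there as $S(v,b)$.

Now apply $\omega=0$ from $x=(0,0,b)$. This gives
\begin{equation*}
S(-tRb,b)\le(1-\lambda t)S(0,b)+o(t).
\end{equation*}
Average this inequality over $R=I_3$ and a half turn with $Rb=-b$.
By convexity, $S(0,b)\le(1-\lambda t)S(0,b)+o(t)$, so $S(0,b)=0$.
For fixed $R$, the null space of $W(R,\cdot)$ is invariant under $A(R)-K(R,0)C$ by \eqref{eq:dp}.
It contains every $(0,0,b)$, hence every $(0,-Rb,0)$, hence every $(-Rb,0,0)$.
So $W\equiv0$, a contradiction.

Fix $n$ with $\kappa_n=\infty$.
There are then finite segments of motion, with $\|\omega\|\le n$, duration $T$, and transition matrix $\Psi$, for which $e^{\lambda T}\|\Psi\|$ is arbitrarily large.
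Given a motion on $[0,t_k]$, steer in time $\pi$ and at constant speed at most $1$ to the initial orientation of such a segment, and append the segment.
The transition matrix up to the end of the steering has an inverse bounded independently of the segment.
The segment can therefore be chosen so that the total transition matrix $\Phi$ satisfies $e^{\lambda t_{k+1}}\|\Phi(t_{k+1},0)\|\ge k$ at the new final time $t_{k+1}\ge t_k+\pi$.
Iterating gives a motion on $[0,\infty)$ along which some column of $e^{\lambda t}\Phi(t,0)$ is unbounded.
\end{proof}

\subsection{Example}
For a body at rest, $F=R$ and $\ell=\ell_0$ is an equilibrium of \eqref{eq:gen}, and the gains are $K_3=K_2=3I_3$ and $K_1=R^\top$.
With $\lambda=1$ the coefficients in \eqref{eq:trans} are $12$, $48$, and $64$, the values simulated in \cite{lopez}.

Along the spin, a constant $\ell$ leads to the steady response $F=\ell R\,(\ell I_3+\bar\omega[e_3]_\times)^{-1}$, with $\sigma(F)^2=\ell^2/(\ell^2+\bar\omega^2)$.
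This is a solution of \eqref{eq:gen} when $s=0$.
That condition gives $\ell=\ell_0$ for $\bar\omega\le\ell_0$, and otherwise
\begin{equation*}
\ell=\tfrac16\Big(\ell_0+\sqrt{\ell_0^2+24\bar\omega^2}\Big)<\bar\omega .
\end{equation*}
On this solution the bandwidth is far below the worst-case bound of Lemma~\ref{lem:exist}.

\section{DISCUSSION}
For the pose-inertial model of \cite{lopez}, we have replaced asymptotic convergence by an exponential bound with a prescribed rate and an absolute overshoot.
The bound needs neither the angular acceleration used in \cite{lopez} nor the bounded angular velocity assumed in \cite{shanbhag}.
The price is a bandwidth that grows with the rotation rate and can be unbounded when $\omega$ is.
Theorem~\ref{thm:lower} shows that the accompanying worst-case amplification of position noise is unavoidable.
We do not claim optimality for the other noise channels, for stochastic noise, or for the numerical constants.
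The results are analytical and assume continuous-time measurements.
Sampled poses would limit the usable bandwidth, and that case remains to be studied, as does performance on hardware.

\section*{APPENDIX}
\subsection*{Unit Quaternion Estimate}
Let $q=(q^\circ,\vec q\,)$ be a continuous unit quaternion with rotation matrix $R(q)=R$, so that $\dot q=\frac12q\otimes(0,\omega)$.
Let $q_e=\hat q^*\otimes q$, as in \cite{lopez}.
We append to \eqref{eq:att} a complementary filter whose gain is singular at a half turn, of the kind studied in \cite{berkane}:
\begin{equation}\label{eq:quat}
\dot{\hat q}=\tfrac12\hat q\otimes\big(0,\ R(q_e)(\omega_m-\hbg)+4\lambda\,\vec q_e/q_e^\circ\big).
\end{equation}
This equation preserves $\|\hat q\|=1$ and is unchanged if the measured $q$ changes sign.

\begin{proposition}
In the nominal case, let $\|\hat q(0)\|=1$ and $q_e^\circ(0)\ne0$.
For every motion, the solution of \eqref{eq:quat} exists for all $t\ge0$, $q_e^\circ$ never vanishes, and
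\begin{equation*}
\|\vec q_e(t)\|\le e^{-2\lambda t}\|\vec q_e(0)\|+\frac{11}{2\lambda}e^{-\lambda t}\|o_e(0)\|_{\ell(0)} .
\end{equation*}
\end{proposition}

\begin{proof}
The identity $(0,R(q_e)w)\otimes q_e=q_e\otimes(0,w)$ gives
\begin{equation*}
\dot q_e=-\tfrac12q_e\otimes(0,\bg_e)-2\lambda\,(0,\vec q_e/q_e^\circ)\otimes q_e .
\end{equation*}
Taking the vector part,
\begin{equation*}
\tfrac d{dt}\|\vec q_e\|^2=-4\lambda\|\vec q_e\|^2-q_e^\circ\,\vec q_e^{\,\top}\,\bg_e .
\end{equation*}
By Theorem~\ref{thm:att}, $\bg_e$ is bounded, so the right side is negative when $|q_e^\circ|$ is small enough.
Thus $|q_e^\circ|$ stays bounded away from zero and the solution is global.
By comparison, $\|\vec q_e\|$ is at most the solution of $\dot\zeta=-2\lambda\zeta+\frac12\|\bg_e\|$ with $\zeta(0)=\|\vec q_e(0)\|$.
Inserting $\|\bg_e(t)\|\le11e^{-\lambda t}\|o_e(0)\|_{\ell(0)}$ completes the proof.
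\end{proof}

Since $q$ is measured, the condition $q_e^\circ(0)\ne0$ can always be met by taking $\hat q(0)=q(0)$.

\end{document}
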